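# Bounded Intervention in Two-Layer Distributed Predictive Control under a Strict Feasibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sperilă, Iovine, Olaru and Panciatici supervise a distributed linear controller with a layer of local predictive controllers. Their main theorem asserts recursive feasibility and constraint satisfaction, but gives no estimate of how much the supervisor intervenes. We modify the local problems so that their one-step set inclusion gives both properties for every horizon, for compact convex target and command sets that allow a zero command. If the inclusion is strict and each area hears all areas coupled to it, every $\ell_q$ norm of the intervention is at most a constant times that of the violations the unsupervised loop would commit. For a stable first layer, this is within a constant factor of the best correction in hindsight under the same tightened constraints. The constants are independent of network size on graphs of polynomial growth, given uniform margins, local data and first-layer gains. For small margins, their dependence on the margins is worst-case optimal on grids. We also exhibit a network on which no static supervisor has such a bound, and a counterexample to the original feasibility statement at horizon two.

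*Key words:* Distributed control; model predictive control; recursive feasibility; safety filters; string stability.

## 1 Introduction

### 1.1 Setting and Context

A common way to enforce constraints is to leave performance to a well-tuned controller and let a supervisor correct its commands. Predictive safety filters follow this pattern, in centralised [3] and distributed [4,5] form. In the architecture of [1,2], the first layer is a sparse dynamical controller and the second consists of local Model Predictive Control (MPC) problems, solved in parallel without iterations. Theorem 6.1 of [1] derives recursive feasibility and constraint satisfaction from one set inclusion per area and per prediction step.

A supervisor closes a second feedback loop, which can create spurious equilibria [7]. Stability can be restored by a Lyapunov decrease condition, as in the centralised filters of [8]. Distributed MPC schemes that take over the whole control task offer practical stability [6] or, for platoons, string stability [9]. These guarantees concern convergence to a target. They do not compare the supervised network with the unsupervised one.

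That comparison is the subject of anti-windup theory. Teel and Kapoor [10] bound the deviation from the unconstrained response in terms of its excess over the input limits. Output violation compensation [11] treats output limits, but allows them to be exceeded. To our knowledge, no bound of this kind is available for distributed supervisors with hard state constraints and persistent disturbances.

### 1.2 Motivation

Two issues arise from the main theorem of [1]. First, for horizons above one, its inclusions may be met by different command sequences at different prediction steps. Recursive feasibility can then fail (Section 7.1).

Second, Remark 5.2 of [1] argues that string stability survives supervision because the second layer's commands enter additively. This bounds the response in terms of those commands, which are themselves generated by feedback. In Section 7.2, a least-effort second layer turns a transient of two steps into a pulse that never decays.

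### 1.3 Scope of Work

We keep the plant, first layer, communication links and offline sets of [1]. Each area adds a linear filter that reconstructs the unsupervised response. It then shrinks its first-step constraints around the nearest admissible point to that response.

The ingredients have precedents. The filter is the model-recovery device of [10]. Measuring distance by a Minkowski functional recentred at a target is due to Blanchini and Miani [12], for centralised set-point tracking. Interpolation coefficients are minimised online in [13], and scaling factors of local sets are propagated in [14]. Our extension to long horizons is the usual invariance argument [15]. The new part is the analysis for a target that moves unpredictably, touches or leaves the constraints, and is known only locally, together with the lower bounds.

### 1.4 Contribution

Under the standing assumptions of Section 3.1, we prove the following.

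- **a)** The one-step inclusion of [1] makes the modified problems recursively feasible and safe for all horizons. If it is strict, the effect of a violation on the commands decays exponentially in time and in graph distance (Theorem 6.1).
- **b)** If the inclusion is strict and coupling from outside the neighbourhoods is absent or sufficiently small, the intervention is bounded by the unsupervised violation. When the first layer's gains are finite, this gives a bound against the best correction in hindsight and preserves $\ell_q$ string stability up to a constant (Corollary 6.1).
- **c)** For small margins, the worst-case order of these bounds is optimal on grids, even among centralised causal supervisors. For nearest-neighbour influence on trees, we find the exact threshold for size-independent bounds. In general, neither memory nor strictness can be dispensed with (Theorem 6.2).

### 1.5 Paper Structure

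Sections 2 and 3 fix the notation and the architecture. Sections 4 and 5 construct the prediction model and the constraints. Section 6 states the main results, Section 7 gives examples and Section 8 concludes. Appendix A matches our notation with that of [1], and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\oplus$ for the Minkowski sum and $\{a:b\}$ for a range of integers. The symbol $\|\cdot\|$ denotes the maximum norm or its induced matrix norm, and $\mathbb B$ is the unit ball. Time starts at $k=0$.

For a signal $s$ with area components $s_i[k]$ and $q\in[1,\infty]$, let $\|s\|_q$ be the $\ell_q$ norm of the numbers $\|s_i[k]\|$ over all areas and all $k$ in a window $\{0:k_f\}$. Our upper bounds hold on every finite window, and hence on the infinite one. Our lower bounds use only the infinite window. The *gain* of a causal linear map is its induced norm.

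### 2.2 Distributed Networks

The network has $N$ areas. Area $i$ receives data from the areas in $\mathcal N_i$, with $i\in\mathcal N_i$. Let $\operatorname{dist}(l,i)$ be the least number of transmissions that carry data from $l$ to $i$, and put
$$\operatorname{vol}_l(m):=\#\{i\mid \operatorname{dist}(l,i)\le m\},\qquad \operatorname{vol}(m):=\max_l\operatorname{vol}_l(m).$$

## 3 The Control Architecture

### 3.1 The Two Layers

The state $z_i=(x_i,w_i)$ of area $i$ collects its plant and first-layer states. The second-layer command $v_i=(u_{s1i},u_{s2i})$ is added to the first layer's input and output. The loop closed by the first layer is
$$z[k+1]=\hat Az[k]+\hat Bv[k]+\hat d[k],\qquad \tilde z[k]=z[k]+\nu[k],\tag{1}$$
where $\hat d$ is exogenous and the reading $\tilde z$ has error $\nu[k]\in\mathcal V$. The plant's state and input must satisfy $x[k]\in\mathcal X$ and $u[k]\in\mathcal U$.

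Obtain $A,B$ from $\hat A,\hat B$ by zeroing the blocks $(i,j)$ with $j\notin\mathcal N_i$. We call the removed blocks the *residual coupling*. With $d:=\hat d+(\hat A-A)z+(\hat B-B)v$, we have $z[k+1]=Az[k]+Bv[k]+d[k]$.

Let $C_i$ select from $z_i$ the plant state and the first-layer command. Define
$$C:=\operatorname{diag}(C_i),\quad H:=CA,\quad \bar B_i:=C_iB_{ii},\quad \bar B:=\operatorname{diag}(\bar B_i).$$
The areas' one-step predictions, without and with their own commands, are
$$\theta[k]:=H\tilde z[k],\qquad p[k]:=\theta[k]+\bar Bv[k].$$
Set $J:=A-C^\top H$, $G:=B-C^\top\bar B$ and $\delta:=d-C^\top H\nu$. Substitution shows that (1) is equivalent to
$$z[k+1]=Jz[k]+C^\top p[k]+Gv[k]+\delta[k].\tag{2}$$

The design in [1] supplies product sets $\mathcal Z=\prod\mathcal Z_i$, $\mathcal U_s=\prod\mathcal U_{si}$, $\mathcal P=\prod\mathcal P_i$ and $\Theta=\prod\Theta_i$, a set $\Delta$, and integers $h,\chi\ge1$ with the following properties (see Appendix A).

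- **S1)** $J^h=O$. For $t\in\{1:h\}$, the $(i,l)$ blocks of $HJ^{t-1}C^\top$ and $HJ^{t-1}G$ vanish if $\operatorname{dist}(l,i)>\chi$.
- **S2)** $H(\mathcal Z\oplus\mathcal V)\subseteq\Theta$.
- **S3)** If $z[k]\in\mathcal Z$ and $v[k]\in\mathcal U_s$, then $\delta[k]\in\Delta$, $x[k]\in\mathcal X$ and $u[k]\in\mathcal U$.
- **S4)** $J\mathcal Z\oplus C^\top\mathcal P\oplus G\mathcal U_s\oplus\Delta\subseteq\mathcal Z$.

Thus $\mathcal P_i$ is the tightened target for $p_i$. In that design, $h$ is the largest order of a single first-layer command channel, and $\chi\le3$.

Our standing assumptions are S1)–S4), boundedness of each $\Theta_i$, and that $\mathcal P_i$ and $\mathcal U_{si}$ are non-empty, compact and convex with $0\in\mathcal U_{si}$.

### 3.2 Objectives of the MPC Layer

Let $z^f$ be the *unsupervised trajectory*: the solution of (1) with $v=0$ and the same $z[0]$ and $\hat d$. Its violation of the tightened constraints is
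$$\sigma_i^f[k]:=\min_{p'\in\mathcal P_i}\|\theta^f_i[k]-p'\|,\qquad \theta^f:=H(z^f+\nu).$$
We seek a second layer that:

- **I)** keeps $z[k]\in\mathcal Z$ and $v[k]\in\mathcal U_s$;
- **II)** solves recursively feasible local problems, using data from $\mathcal N_i$ only;
- **III)** satisfies $\|v\|_q\le K\|\sigma^f\|_q$, with $K$ independent of the initial state, the disturbances and the window.

Objective III has no counterpart in [1].

## 4 Obtaining an MPC-Oriented Formulation

### 4.1 Reconstructing the Unsupervised Response

Each area runs the filter
$$e_i[k+1]=\sum_{j\in\mathcal N_i}\big(A_{ij}e_j[k]+B_{ij}v_j[k]\big),\qquad e_i[0]=0,\tag{3}$$
and forms its block of $\theta^0:=\theta-He$. It selects an *anchor* $\bar p_i[k]\in\mathcal P_i$ nearest to $\theta_i^0[k]$. We put
$$\sigma_i[k]:=\|\bar p_i[k]-\theta_i^0[k]\|.\tag{4}$$
Without residual coupling, $e=z-z^f$, and therefore $\theta^0=\theta^f$ and $\sigma=\sigma^f$. This holds exactly, although the disturbance is unknown and the readings are noisy.

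### 4.2 A Finite-Memory Representation

Fix a run up to time $k$. For arbitrary sequences $p',v'$, solve (2) from $z[0]$ with $(p',v')$ in place of $(p,v)$, retaining the run's own $\delta$. Call the solution $z'$ and define
$$\Phi_k(p',v'):=H(z'[k]+\nu[k]).$$

**Proposition 4.1** *Suppose that $z[0]\in\mathcal Z$ and $\delta[k']\in\Delta$ for all $k'<k$. Then:*

- *i) for a vector $\varrho[k]$ independent of $(p',v')$,*
$$\Phi_k(p',v')=\varrho[k]+\sum_{t=1}^{\min\{h,k\}}HJ^{t-1}\big(C^\top p'[k-t]+Gv'[k-t]\big);$$
- *ii) $\Phi_k(p',v')\in\Theta$ whenever $p'$ and $v'$ take values in $\mathcal P$ and $\mathcal U_s$;*
- *iii) $\Phi_k(p,v)=\theta[k]$ and $\Phi_k(\theta^0,0)=\theta^0[k]$.*

**Proof.** See Appendix B.

## 5 Constraints in the Distributed Setting

### 5.1 The Feasibility Condition and Its Margins

Put $\mathcal F_i:=(-\bar B_i\mathcal U_{si})\oplus\mathcal P_i$. Condition (46) of [1], at the first prediction step, reads
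$$\Theta_i\subseteq\mathcal F_i,\qquad\forall\, i\in\{1:N\}.\tag{5}$$
We call it *strict* if there are $\mu,\gamma>0$ such that, for all $i$,
$$\Theta_i\oplus\mu\mathbb B\subseteq\mathcal F_i,\qquad \Theta_i\oplus\gamma\big(\Theta_i\oplus(-\Theta_i)\big)\subseteq\mathcal F_i.\tag{6}$$
The first inclusion implies the second with $\gamma=\mu/L$, for any $L>0$ bounding the diameters of the $\Theta_i$. We keep both parameters because a larger $\gamma$ may be available. Set $\lambda:=1/(1+\gamma)$, or $\lambda:=1$ if only (5) is assumed.

### 5.2 Scaling the Constraints

Area $i$ computes
$$\alpha_i^\star[k]:=\min\big\{\alpha\in[0,1]\ \big|\ \theta_i[k]\in\{(1-\alpha)\bar p_i[k]\}\oplus\alpha\mathcal F_i\big\}\tag{7}$$
and chooses any scale that satisfies
$$\alpha_i^\star[k]\le\alpha_i[k]\le\max\Big\{\alpha_i^\star[k],\ \lambda\max_{j\in\mathcal N_i}\alpha_j[k-1]\Big\},\tag{8}$$
where $\alpha_j[-1]:=0$. The lower end requires no knowledge of the margins. The upper end leaves more freedom to the cost.

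Given a horizon $T_i\ge1$, the area minimises any continuous cost over $v_{i,0},\dots,v_{i,T_i-1}$, subject to
$$v_{i,0}\in\alpha_i[k]\,\mathcal U_{si},\qquad p_{i,0}:=\theta_i[k]+\bar B_iv_{i,0}\in\{(1-\alpha_i[k])\bar p_i[k]\}\oplus\alpha_i[k]\mathcal P_i,\tag{9a}$$
and, for $t\in\{1:T_i-1\}$,
$$z_{i,t}=\big(Jz_{t-1}+C^\top p_{t-1}+Gv_{t-1}+\delta_{t-1}\big)_i,\tag{9b}$$
$$v_{i,t}\in\mathcal U_{si},\qquad p_{i,t}:=\big(H(z_t+\nu_t)\big)_i+\bar B_iv_{i,t}\in\mathcal P_i.\tag{9c}$$
The remaining quantities are fixed forecasts: $z_{i,0}\in\mathcal Z_i$, $\delta_t\in\Delta$, $\nu_t\in\mathcal V$, and $z_{j,t}\in\mathcal Z_j$, $v_{j,t}\in\mathcal U_{sj}$ for $j\ne i$. They need not be accurate, and only blocks indexed by $\mathcal N_i$ enter the problem.

**Remark 5.1** With $T_i=1$ and the scale fixed at one, (9a) is the constraint used in [1]. For $T_i\ge2$, (9b)–(9c) replace the open-loop tubes of [1], which can become infeasible.

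## 6 Distributed Implementation of the MPC Layer

### 6.1 The Local Subcontrollers

**Algorithm 1** (area $i$, time $k$)

1. Send $\tilde z_i[k]$, $e_i[k]$ and $\alpha_i[k-1]$, and receive the same data from $\mathcal N_i$.
2. Form $\theta_i[k]$, $\theta_i^0[k]$ and the anchor $\bar p_i[k]$.
3. Choose $\alpha_i[k]$ by (7)–(8).
4. Solve the problem constrained by (9), then apply and send $v_i[k]:=v_{i,0}$.
5. Receive the neighbours' commands and update (3).

### 6.2 Guaranteeing Feasibility and Bounded Intervention

Let $\bar u$ bound the norms of all elements of the sets $\mathcal U_{si}$, and let
$$\kappa:=\big\|\,[\,HC^\top\ \ HJC^\top\ \cdots\ HJ^{h-1}C^\top\,]\,\big\|.$$
The largest violation in a space-time neighbourhood of $(i,k)$ is
$$\sigma_i^{(m)}[k]:=\max\big\{\sigma_l[k']\ \big|\ \operatorname{dist}(l,i)\le m\chi,\ \max\{0,k-mh\}\le k'\le k\big\}.$$

**Theorem 6.1** *Under the standing assumptions, let every area run Algorithm 1, with arbitrary horizons, continuous costs and admissible forecasts. Assume that $z[0]\in\mathcal Z$ and that (5) holds. Then, for all $i$ and all $k\ge0$:*

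- *i) the minimum in (7) exists and (9) is feasible;*
- *ii) $z[k]\in\mathcal Z$, $v[k]\in\mathcal U_s$, $x[k]\in\mathcal X$ and $u[k]\in\mathcal U$.*

*If the strict condition (6) holds, then also:*

- *iii) the commands satisfy*
$$\|v_i[k]\|\le\frac{\bar u(1+\kappa)}{\mu}\sum_{m\ge1}(1-\lambda)\lambda^{m-1}\sigma_i^{(m)}[k];\tag{10}$$
- *iv) for every $q\in[1,\infty]$, $\|v\|_q\le K_q\|\sigma\|_q$, where*
$$K_q:=\frac{\bar u(1+\kappa)}{\mu}\sum_{m\ge1}(1-\lambda)\lambda^{m-1}\big((mh+1)\operatorname{vol}(m\chi)\big)^{1/q}.\tag{11}$$

*In particular, $K_\infty=\bar u(1+\kappa)/\mu$ on every graph. If $\operatorname{vol}(m)\le c_0(m+1)^n$ for an integer $n\ge0$ and all $m$, then*
$$K_q\le\big(c_0\,2^{n+1}h\chi^n(n+1)!\big)^{1/q}\,\frac{\bar u(1+\kappa)}{\mu\,(1-\lambda)^{(n+1)/q}}.\tag{12}$$

**Proof.** See Appendix B.

By (10), an area is silent until the influence of a violation can reach it. If $\sigma_i^{(m)}[k]=0$, its command has norm at most $K_\infty\lambda^m\|\sigma\|_\infty$. These conclusions hold even when $\theta^0$ moves along the boundary of $\mathcal P$.

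To pass from $\sigma$ to $\sigma^f$, let $\hat e:=z-z^f$, which obeys $\hat e[k+1]=\hat A\hat e[k]+\hat Bv[k]$. Denote by $\eta_q$, $g_q$ and $g_q'$ the gains of
$$v\mapsto H(\hat e-e),\qquad v\mapsto H\hat e+\bar Bv,\qquad v\mapsto\hat e,$$
respectively. They do not depend on the second layer. Without residual coupling, as in the platoon model of [1], we have $\eta_q=0$.

**Corollary 6.1** *Assume the hypotheses of Theorem 6.1, including (6), and let $K_q\eta_q<1$. Put $K_q':=K_q/(1-K_q\eta_q)$.*

- *i) Objective III holds: $\|v\|_q\le K_q'\|\sigma^f\|_q$.*
- *ii) Let $v^*$ be any command sequence, possibly chosen centrally and in hindsight, whose run with the same $z[0],\hat d,\nu$ satisfies $p^*[k]\in\mathcal P$ throughout the window. If $g_q<\infty$, then $\|v\|_q\le K_q'g_q\|v^*\|_q$.*
- *iii) Let $z^e$ be any reference with $Hz^e[k]\in\mathcal P$ for all $k$. If $g_q'<\infty$, then*
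$$\|z-z^e\|_q\le\|z^f-z^e\|_q+g_q'K_q'\,\|H(z^f-z^e+\nu)\|_q.$$

**Proof.** See Appendix B.

**Remark 6.1** The comparison in point ii) includes every feasible run of the second layer of [1] with the same sets, whatever its cost and horizon. Point iii) transfers $\ell_q$ string stability. If $K_q'$, $g_q'$ and the gain of $H$ are bounded uniformly in $N$, a size-independent $\ell_q$ estimate for the first layer yields one for the supervised network, with a larger constant.

### 6.3 Limits of Any Second Layer

A supervisor is *safe* if it meets Objective I from every $z[0]\in\mathcal Z$, for all admissible disturbances. It is *causal* if $v[k]$ depends only on $z[0],\dots,z[k]$, and *static* if $v[k]=\pi(z[k])$ for a fixed map $\pi$. Both classes include centralised nonlinear laws.

**Theorem 6.2** *There are networks satisfying the standing assumptions, with $h=\chi=1$, exact readings and no residual coupling, that have the following properties.*

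- *i) For every communication graph, $\lambda\in(0,1)$ and $0<\mu\le(1-\lambda)/2$, one such network satisfies (6), with $\bar u=\kappa=1$ and $g_q\le\max\{1,4\mu/\lambda\}+\operatorname{vol}(1)^{1/q}$. If a safe causal supervisor for it always achieves $\|v\|_q\le K\|\sigma^f\|_q$, or always achieves $\|v\|_q\le K\|v^*\|_q$ with $v^*$ as in Corollary 6.1, then*
$$K\ge\frac{\lambda}{4\mu}\max_l\Big(\sum_{m\ge0}\lambda^{mq}\operatorname{vol}_l(m)\Big)^{1/q}.\tag{13}$$
*For $q=\infty$, the bound is $\lambda/(4\mu)$.*
- *ii) One such network satisfies (6), but no safe static supervisor meets Objective III for any $q\in[1,\infty]$.*
- *iii) One such network satisfies (5), but no safe supervisor meets Objective III for any $q<\infty$.*

**Proof.** See Appendix B.

**Remark 6.2 (Grids)** Let $q<\infty$. At a corner of a sufficiently large $n$-dimensional grid, $\operatorname{vol}_l(m)=\binom{m+n}{n}$. As the grid grows, the corresponding sum in (13) tends to $(1-\lambda^q)^{-(n+1)}$, which is at least $(q(1-\lambda))^{-(n+1)}$. Hence, for $\lambda\ge1/2$ and $\mu\le(1-\lambda)/2$, the order
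$$\mu^{-1}(1-\lambda)^{-(n+1)/q}$$
in (12) is optimal in the worst case. This applies to Objective III and to the comparison with hindsight.

**Remark 6.3 (Trees)** Consider complete trees with $n_b\ge2$ children per internal node, in which each area hears its parent. Let $\chi=1$ and $q<\infty$. For fixed local constants, (11) is bounded uniformly in the depth if $n_b\lambda^q<1$. If $n_b\lambda^q\ge1$, then (13) diverges with the depth. Thus $n_b\lambda^q=1$ is the exact worst-case threshold.

Point ii) applies to the second layer of [1] with any time-invariant cost, horizon and selection rule, and to every safety filter that acts on the current state alone. Retuning these schemes cannot deliver Objective III in general.

### 6.4 Computational Considerations

Offline, only the one-step sets of [1] are needed. Online, Algorithm 1 uses two exchanges per period, as in [1], with longer messages. For polytopic $\mathcal P_i$ and $\mathcal U_{si}$, the anchor and (7) are local linear programs. With a convex quadratic cost, Step 4 is a quadratic program.

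We have assumed that the additional data are transmitted exactly. The proof of Theorem 6.1 uses only $\bar p_i[k]\in\mathcal P_i$, and not that the anchor is a nearest point. Errors in implementing (3) therefore leave feasibility and safety intact. They enter (10) through the distance (4) between the chosen anchor and the exact $\theta_i^0[k]$.

## 7 Numerical Examples

Both examples can be checked by hand. The plants are stable and the readings exact. The first layer is zero, so its states are omitted and $v=u$.

### 7.1 Loss of Feasibility at Horizon Two

Take two uncoupled copies of
$$x[k+1]=Ax[k]+Bu[k]+d[k],\qquad A=\frac14\begin{bmatrix}2&-1\\1&2\end{bmatrix},\quad B=\begin{bmatrix}1\\-1\end{bmatrix},$$
with $\|x\|\le1$, $|u|\le1$ and $\|d\|\le\frac12$. Subscripts here denote vector entries. The exact tightened sets of [1] are $\frac12\mathbb B$ at step one and $\frac18\mathbb B$ at step two.

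For $\|x\|\le1$, the command $u=(3x_2-x_1)/8$ makes both entries of $Ax+Bu$ equal to $(3x_1+x_2)/8$. The commands $u_0=(x_2-7x_1)/8$ and $u_1=(15x_1+5x_2)/32$ give $A^2x+ABu_0+Bu_1=0$. All three are admissible, so condition (46) of [1] holds with $\rho_i=2$.

The entries of $Ax+Bu$ sum to $f(x):=(3x_1+x_2)/4$ for every $u$. A feasible first prediction $p$ must therefore satisfy
$$\tfrac14\ge f(p)=\tfrac34f(x)-\tfrac12p_2,\qquad p_2\le\tfrac12.$$
Feasibility thus requires $f(x)\le\frac23$.

At $x=(\frac23,\frac23)$, the commands $(0,\frac16)$ are feasible, and the inequalities force $p=(\frac16,\frac12)$. The disturbance $(\frac12,\frac12)$ then leads to $(\frac23,1)$, where $f=\frac34$. Feasibility is lost, whatever the cost. Theorem 6.1 of [1] therefore fails as stated for $\rho_i=2$. Its case $\rho_i=1$ is unaffected.

### 7.2 A Pulse Sustained by the Supervisor

On a ring with $\mathcal N_i=\{i-1,i\}$, consider
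$$a_i[k+1]=2b_{i-1}[k]-v_{i1}[k]-v_{i2}[k],\qquad b_i[k+1]=2v_{i1}[k],$$
with $\mathcal Z_i=\mathcal P_i=[-1,1]^2$ and $\mathcal U_{si}=[-2,2]^2$. Condition (6) holds with $\mu=1$ and $\gamma=3/8$. Start from $b_N=1$ with all other states zero. The unsupervised trajectory violates one constraint once and vanishes from $k=2$ onwards.

Use $T_i=1$ and the cost $v_i^\top v_i$. Under the scheme of [1], area 1 applies $(\frac12,\frac12)$, which gives $b_1=1$. Area 2 then does the same, and the pulse circulates forever.

Now run Algorithm 1 with $\alpha_i=\alpha_i^\star$ and anchors obtained by clipping. The first anchor is $(1,0)$, and (9a) requires
$$v_{11}\le\alpha/2,\qquad v_{12}\le2\alpha,\qquad v_{11}+v_{12}\ge1.$$
Hence $\alpha=\frac25$. All later anchors are zero. An incoming value $b$ then requires $2b-\frac52\alpha\le\alpha$, so $\alpha=\frac47b$, and the outgoing value is $\alpha$. The single active area at time $k$ applies $\frac25(\frac47)^k(\frac12,2)$.

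| Second layer | Total effort $\sum_{i,k}v_i^\top[k]v_i[k]$ |
|---|---|
| Scheme of [1] | $\infty$ |
| Algorithm 1 | $833/825\approx1.01$ |
| Best in hindsight | $3/5$ |

For the last entry, put $s=v_{11}[0]\in[-\frac12,\frac12]$. The first two steps cost at least $s^2+(1-s)^2+\frac12\max\{0,4s-1\}^2$. The minimum is $3/5$, attained by applying $(0.3,0.7)$, then $(0.1,0.1)$, and then zero.

## 8 Conclusions

After a modification of the local problems, the one-step inclusion of [1] gives recursive feasibility at every horizon. When it is strict and residual coupling is small enough, it also ties the supervisor's effort to the violations of the unsupervised loop. The resulting bounds have the optimal worst-case order on grids for small margins.

Two limitations remain. Commands fade exponentially but need not vanish in finite time. First-layer gains are preserved only up to a constant factor once constraints become active.

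## Appendix A. Correspondence with the Original Design

Equation numbers and undefined symbols in this appendix refer to [1]. Take
$$\mathcal Z_i=\mathcal X_i\times\prod_{\ell\in\mathcal A_{ui}}\prod_{j=1}^{n_{r\ell}}\mathcal W_{\ell j},\qquad \mathcal U_{si}=\mathcal U_{s1i}\times\mathcal U_{s2i},$$
along with $\Theta_i=\widetilde\Theta_{i1}$ and $\mathcal P_i=\widetilde{\mathcal P}_{i1}$. Let $\Delta$ consist of all values of our $\delta$ for $z\in\mathcal Z$, $v\in\mathcal U_s$ and admissible exogenous signals. The matrix $\bar B_i$ is the first Markov parameter of (15). Hence (46) at $t=1$ is $\Theta_i\subseteq\mathcal F_i$.

In the realisations (10)–(11), each first-layer command is the first entry of a vector $w_{r\ell}$. The entries of $Jz$ selected by $C$ are zero. On vectors with this property, $J$ shifts the unselected entries within each $w_{r\ell}$. Therefore $J^h=O$ for $h=\max_\ell n_{r\ell}$, and every power of $J$ has the neighbourhood sparsity pattern. So do $H$ and $G$, which gives S1) with $\chi=3$. If $h=1$ and $B$ is block diagonal, then $J=O$ and $G=O$, so $\chi=1$ suffices.

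Property S2) is (40), and S3) follows from the definition of $\Delta$, (26), (29), (31) and (32).

For S4), consider area $i$. Its selected rows have the form $p_i+\psi_i+\widetilde\delta_i-\eta_i$, in the one-step notation of [1]. Commands from inside and outside $\mathcal N_i$ may be combined freely, since $\mathcal U_s$ is a product. These rows lie in $\mathcal X_i\times\prod_\ell\mathcal W_{\ell1}$ by (36), (37), (42) and (43). The remaining rows lie in the sets $\mathcal W_{\ell j}$ by (33)–(34).

## Appendix B. Proofs of the Main Results

### Proof of Proposition 4.1

Point i) follows by iterating (2) and using $J^h=O$. For point ii), induction with S4) gives $z'[k]\in\mathcal Z$, and S2) applies.

The first identity in point iii) follows from (2). For the second, put $z^0:=z-e$. Then $z^0[0]=z[0]$, $\theta^0=H(z^0+\nu)$ and
$$z^0[k+1]=Az^0[k]+d[k]=Jz^0[k]+C^\top\theta^0[k]+\delta[k].$$
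Thus $z^0$ is the solution associated with $(\theta^0,0)$. ∎

### Proof of Theorem 6.1

**Points i) and ii).** Suppose that $z[k]\in\mathcal Z$ and that all earlier scales lie in $[0,1]$. This holds at $k=0$.

By S2) and (5), $\theta_i[k]\in\mathcal F_i$. So $\alpha=1$ is admissible in (7), and the minimum exists by compactness. By (8), $\alpha_i[k]\in[\alpha_i^\star[k],1]$.

The set $\mathcal F_i$ is convex and contains $\bar p_i[k]$, because $0\in\mathcal U_{si}$. The sets in (7) therefore increase with $\alpha$. Consequently,
$$\theta_i[k]=(1-\alpha_i[k])\bar p_i[k]+\alpha_i[k](p'-\bar B_iv')$$
for some $p'\in\mathcal P_i$ and $v'\in\mathcal U_{si}$. The command $v_{i,0}=\alpha_i[k]v'$ satisfies (9a).

By convexity, every solution of (9a) has $v_{i,0}\in\mathcal U_{si}$ and $p_{i,0}\in\mathcal P_i$. Given admissible values at prediction step $t-1$, S4) yields $z_{i,t}\in\mathcal Z_i$. Then S2) and (5) supply a command satisfying (9c). Hence (9) is feasible for every horizon.

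The applied commands give $v[k]\in\mathcal U_s$ and $p[k]\in\mathcal P$. Property S3) yields $x[k]\in\mathcal X$, $u[k]\in\mathcal U$ and $\delta[k]\in\Delta$. Finally, (2) and S4) give $z[k+1]\in\mathcal Z$, which closes the induction.

**Point iii).** Define
$$a_i[k]:=\frac{1+\kappa}{\mu}\sum_{m\ge1}(1-\lambda)\lambda^{m-1}\sigma_i^{(m)}[k].$$
Since $\|v_i[k]\|\le\bar u\,\alpha_i[k]$, it suffices to prove $\alpha_i[k]\le a_i[k]$. We use induction on $k$.

Fix $(i,k)$. Let $\Pi$ be the set of pairs $(l,k')$ with $\operatorname{dist}(l,i)\le\chi$ and $\max\{0,k-h\}\le k'<k$. By S1) and Proposition 4.1, the $i$th block $\Phi_{k,i}$ is affine and depends only on arguments indexed by $\Pi$. Put
$$a:=a_i[k],\qquad s:=\frac{1+\kappa}{\mu}\,\sigma_i^{(1)}[k],\qquad \hat\alpha:=\max_{(l,k')\in\Pi}\alpha_l[k'],$$
with $\hat\alpha:=0$ if $k=0$.

The sequence $\sigma_i^{(m)}[k]$ is non-decreasing in $m$. Moreover, $\sigma_l^{(m)}[k']\le\sigma_i^{(m+1)}[k]$ for $(l,k')\in\Pi$. These facts and the induction hypothesis give
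$$a\ge s,\qquad a\ge(1-\lambda)s+\lambda\hat\alpha.\tag{B.1}$$
In particular, $a\ge\lambda\max_{j\in\mathcal N_i}\alpha_j[k-1]$. In view of (8), it remains to show that $\alpha_i^\star[k]\le a$.

Let $\bar\theta:=\Phi_{k,i}(\bar p,0)\in\Theta_i$ and $r:=\bar p_i[k]-\bar\theta$. By Proposition 4.1 iii),
$$r=\big(\bar p_i[k]-\theta_i^0[k]\big)+\big(\Phi_{k,i}(\theta^0,0)-\Phi_{k,i}(\bar p,0)\big).$$
It follows that
$$\|r\|\le(1+\kappa)\sigma_i^{(1)}[k]=\mu s.\tag{B.2}$$

If $a\ge1$, there is nothing to prove. If $a=0$, then $s=\hat\alpha=0$ by (B.1). In that case $(p,v)=(\bar p,0)$ on $\Pi$, so $\theta_i[k]=\bar\theta=\bar p_i[k]$ and $\alpha_i^\star[k]=0$.

Now let $0<a<1$ and set $\beta:=\max\{a,\hat\alpha\}$. On $\Pi$, define
$$p':=\bar p+(p-\bar p)/\beta,\qquad v':=v/\beta,$$
and set $(p',v'):=(\bar p,0)$ elsewhere. All scales on $\Pi$ are at most $\beta$. By (9a) and convexity, $p'$ and $v'$ therefore take values in $\mathcal P$ and $\mathcal U_s$. Hence $\theta':=\Phi_{k,i}(p',v')\in\Theta_i$. Since $\Phi_{k,i}$ is affine,
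$$\theta_i[k]=\bar\theta+\beta(\theta'-\bar\theta).$$

The value $a$ is admissible in (7) if $\mathcal F_i$ contains the point
$$f:=\bar p_i[k]+\frac{\theta_i[k]-\bar p_i[k]}{a}=\theta'+\frac{\beta-a}{a}(\theta'-\bar\theta)-\frac{1-a}{a}\,r.$$
Define the non-negative weights
$$\omega_1:=\frac{\beta-a}{a\gamma},\qquad \omega_2:=\frac{(1-a)\|r\|}{a\mu}.$$
By (B.2), $\omega_2\le s/a$. If $\beta=a$, the first inequality of (B.1) gives $\omega_1+\omega_2\le1$. If $\beta=\hat\alpha$, the second reads $(1+\gamma)a\ge\gamma s+\beta$, with the same conclusion.

Thus $f$ is the convex combination, with weights $1-\omega_1-\omega_2$, $\omega_1$ and $\omega_2$, of
$$\theta',\qquad \theta'+\gamma(\theta'-\bar\theta),\qquad \theta'-\mu r/\|r\|,$$
the last point being omitted if $r=0$. Each of these points lies in $\mathcal F_i$ by (6). So $f\in\mathcal F_i$, which proves (10).

**Point iv).** A given $\sigma_l[k']$ enters the maximum defining $\sigma_i^{(m)}[k]$ for at most $(mh+1)\operatorname{vol}(m\chi)$ pairs $(i,k)$. Therefore
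$$\|\sigma^{(m)}\|_q\le\big((mh+1)\operatorname{vol}(m\chi)\big)^{1/q}\|\sigma\|_q.$$
The triangle inequality applied to (10) gives (11).

Under polynomial growth, $(mh+1)\operatorname{vol}(m\chi)\le c_02^{n+1}h\chi^nm^{n+1}$ for $m\ge1$. The weights $(1-\lambda)\lambda^{m-1}$ sum to one, and
$$\sum_{m\ge1}(1-\lambda)\lambda^{m-1}\,m(m+1)\cdots(m+n)=\frac{(n+1)!}{(1-\lambda)^{n+1}}.$$
Jensen's inequality for $t\mapsto t^{1/q}$ now gives (12). ∎

### Proof of Corollary 6.1

We have $\theta^0-\theta^f=H(\hat e-e)$. Distance to a set is 1-Lipschitz, so $\|\sigma\|_q\le\|\sigma^f\|_q+\eta_q\|v\|_q$. On a finite window, insert this into Theorem 6.1 iv) and rearrange to obtain point i).

For point ii), $p^*[k]\in\mathcal P$ gives $\|\sigma^f\|_q\le\|p^*-\theta^f\|_q\le g_q\|v^*\|_q$.

For point iii), $Hz^e[k]\in\mathcal P$ gives $\|\sigma^f\|_q\le\|H(z^f-z^e+\nu)\|_q$. Combine this with point i) and $\|z-z^f\|_q\le g_q'\|v\|_q$. ∎

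### Proof of Theorem 6.2

In all three constructions, $C=I$ and $B$ is block diagonal. Hence $J=O$, $G=O$, $\theta=Az$ and $z^+=p+d$, where $z^+$ is the next state. We take $\Theta_i$ to be the range of $(Az)_i$ over $\mathcal Z$.

**Point i).** Give area $i$ the commands $v_i\in[0,1]^2$, a disturbance $d_i\in[0,\mu]$ and the states below. The sets $\mathcal Z_i$, $\mathcal P_i$ and $\Theta_i$ are the products of the listed intervals.

| Update | $\mathcal Z_i$ | $\mathcal P_i$ | $\Theta_i$ |
|---|---|---|---|
| $a_{ij}^+=\lambda b_j-v_{i1}$, for $j\in\mathcal N_i$ | $[-2,0]$ | $[-2,0]$ | $[0,\lambda]$ |
| $b_i^+=v_{i1}$ | $[0,1]$ | $[0,1]$ | $\{0\}$ |
| $c_i^+=f_i-(4\mu/\lambda)v_{i1}$ | $[-7\mu/\lambda,0]$ | $[-7\mu/\lambda,0]$ | $[-2\mu,\mu]$ |
| $f_i^+=d_i-v_{i2}$ | $[-2\mu,\mu]$ | $[-2\mu,0]$ | $\{0\}$ |

The command $(1-\mu,\mu)$ maps $\Theta_i\oplus\mu\mathbb B$ into $\mathcal P_i$. Indeed, the four rows land in
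$$[-1,\lambda-1+2\mu],\quad[1-2\mu,1],\quad[-3\mu-4\mu/\lambda,\ 2\mu-2\mu/\lambda],\quad[-2\mu,0].$$
For $\gamma=1/\lambda-1$, the second enlargement in (6) has rows contained in $[\lambda-1,1]$, $\{0\}$, $[-3\mu/\lambda,3\mu/\lambda]$ and $\{0\}$. The command $(1,\mu)$ maps it into $\mathcal P_i$. So (6) holds.

Clearly $\bar u=\kappa=1$. Since $A^2=O$, the map defining $g_q$ is $v\mapsto Bv[k]+ABv[k-1]$, which gives the stated bound on $g_q$.

Start from $z[0]=0$. If $d\equiv0$, then $\sigma^f\equiv0$ and $v^*\equiv0$ is admissible. Either assumed bound therefore forces $v[0]=0$. By causality, $v[0]=0$ for every disturbance.

Now let $d_l[0]=\mu$, with all other disturbances zero. The only non-zero violation is $\sigma_l^f[1]=\mu$. The sequence whose only non-zero entry is $v^*_{l2}[0]=\mu$ keeps the state at zero and its predictions in $\mathcal P$. Thus $\|\sigma^f\|_q=\|v^*\|_q=\mu$.

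For the causal supervisor, $f_l[1]=\mu$, so $c_l[2]\le0$ forces $v_{l1}[1]\ge\lambda/4$. The constraints $a_{ij}\le0$ force $v_{i1}[k+1]\ge\lambda v_{j1}[k]$ for all $j\in\mathcal N_i$, including $j=i$. Hence
$$v_{i1}[m+1]\ge\lambda^{m+1}/4\qquad\text{whenever }\operatorname{dist}(l,i)\le m.$$
Taking the $\ell_q$ norm and dividing by $\mu$ proves (13).

**Point ii).** Take uncoupled copies of
$$a^+=c-v_1,\qquad b^+=v_1,\qquad c^+=2b-v_2+d,$$
with $v\in[0,4]^2$, $d\in[-\frac12,0]$ and
$$\mathcal Z_i=[-3,0]\times[0,2]\times[-1,1],\qquad \mathcal P_i=[-3,0]\times[0,2]\times[-\tfrac12,1].$$
Here $\theta_i=(c,0,2b)$. The command $(\frac32,2b)$ gives $p_i=(c-\frac32,\frac32,0)$, and the ball of radius $\frac12$ around this point lies in $\mathcal P_i$. So (6) holds with $\mu=\frac12$.

Suppose that a safe static law $\pi$ meets Objective III with some $K\ge1$. Let $\mathcal Q$ be the set of states in $\mathcal Z$ with $b_i\le\frac14$ and $c_i\le0$ in every area. From such a state, the disturbance $d_i[0]=-2b_i[0]$, followed by zero, gives $\sigma^f\equiv0$. Hence $\pi=0$ on $\mathcal Q$.

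Now take $d\equiv0$ and $c_1[0]=\varepsilon:=1/(4K)$, with all other initial states zero. Then $\|\sigma^f\|_q=\varepsilon$, so every command has norm at most $\frac14$.

Suppose that all $b_i[2m]=0$, as is the case for $m=0$. Then $b_i[2m+1]\le\frac14$ and $c_i[2m+1]=-v_{i2}[2m]\le0$. Thus $z[2m+1]\in\mathcal Q$ and $v[2m+1]=0$. It follows that all $b_i[2m+2]=0$, and
$$c_1[2m+2]=2v_{11}[2m]\ge2c_1[2m],$$
where the inequality is the constraint $a_1[2m+1]\le0$. By induction, $c_1[2m]\ge2^m\varepsilon$. This contradicts $c_1\le1$.

**Point iii).** Take uncoupled copies of $a^+=2b-v$, $b^+=v$, with $\mathcal Z_i=\mathcal P_i=[-1,1]^2$ and $|v|\le1$. The command $v=b$ verifies (5). From $b=1$, safety forces $v=1$ and hence $b^+=1$. So $v\equiv1$, whereas $\sigma^f[k]=0$ for all $k\ge1$. No finite $K$ is possible when $q<\infty$. ∎
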